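# THE UNIFORM COVERAGE OF CONFIDENCE INTERVALS BASED ON A LOWER BOUND FOR FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Donoho (1988) proposed giving an adaptive estimate of a center of symmetry the margin of error $z(n\hat I)^{-1/2}$, where $\hat I$ is the least Fisher information within Kolmogorov distance $\varepsilon_n$ of the empirical distribution. We study the coverage of this interval uniformly over *all* symmetric distributions. Suppose that $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to c\le\infty$. Whatever estimator is placed at the center, the worst-case coverage is asymptotically at most $2\Phi(\min(z,c))-1$. If $\min(z,c)\ge1.2$, some estimator attains this value. Thus a nominal 95% interval can be made uniformly valid in the limit precisely when $c\ge1.96$. The obstruction is a nearly periodic distribution, which has many nearly perfect centers. We also find the limiting worst-case coverage of the companion interval around the Hodges–Lehmann estimate. At nominal level 95% it is at most 0.673 for every sequence $\varepsilon_n\to0$, and it is zero when $\varepsilon_n=o(n^{-1/4})$.

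*Key words and phrases.* One-sided inference, adaptive estimation, Kolmogorov neighborhood, uniform coverage, Hodges–Lehmann estimator.

## 1. Introduction

Let $\mathbf F$ be the set of all symmetric distributions on the line, and let $\theta(F)$ be the center of $F\in\mathbf F$. Let $F_n$ be the empirical distribution of $n$ independent observations from $F$. Write $I(G)=\int(g')^2/g$ for Fisher information, with $I(G)=\infty$ unless $G$ has an absolutely continuous density. Its lower envelope in the supremum norm is

$$I(F;\varepsilon)=\inf\{I(G):|G-F|\le\varepsilon\}.$$

Donoho (1988) showed that data can bound $I(F)$ from below, by $I(F_n;\varepsilon_n)$, although they cannot bound it from above. In his Section 6.2, developing an idea of Bickel and Klaassen, he applied the bound to the interval

$$T_n\pm z\,\{nI(F_n;\varepsilon_n)\}^{-1/2},\tag{1.1}$$

where $T_n$ is an adaptive estimator of $\theta$.

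The bound on $I(F)$ holds for all distributions at once. The argument for (1.1) does not: it compares (1.1) with the interval that uses the true $I(F)$, and so rests on asymptotic normality at a fixed $F$. Stone (1975) established that normality, but Klaassen (1978) showed that the convergence cannot be uniform. So it is natural to ask whether the information certified by a neighborhood can always be *used*, and how small the neighborhood may be.

To make the question precise, put

$$\Gamma_n(T_n)=\inf_{F\in\mathbf F}P_F\left\{|T_n-\theta(F)|\le z\{nI(F_n;\varepsilon_n)\}^{-1/2}\right\}.$$

Our main result is that, if $\varepsilon_n\to0$, $\sqrt n\,\varepsilon_n\to c$ and $z\wedge c\ge1.2$, then

$$\lim_{n\to\infty}\ \sup_{T_n}\Gamma_n(T_n)=2\Phi(z\wedge c)-1.\tag{1.2}$$

The upper bound holds for every $z>0$ and $c\in[0,\infty]$.

At all customary levels, then, the proposal can be strengthened in two ways. With a suitable center it is asymptotically valid uniformly over $\mathbf F$, with no condition on smoothness, tails or atoms. Also, the radius can be reduced from order $(\log\log n/n)^{1/2}$ to $z/\sqrt n$. No smaller multiple of $n^{-1/2}$ will do. For example, the 95% Kolmogorov band has $c=1.358$. Combined with $z=1.96$, it permits worst-case coverage 0.826, well below the 0.90 suggested by adding the two error probabilities.

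Earlier work on uniformity in this problem includes Bickel and Klaassen (1986) and Klaassen (2003). The closest result we know is that of Gupta, Lee and Price (2023). For symmetric laws of variance $\sigma^2$, they obtain a finite-sample subgaussian bound in terms of the Fisher information left after Gaussian smoothing. At a fixed confidence level the smoothing bandwidth, which their estimator must be given, is at least of order $\sigma n^{-1/13}$. Our interval needs no moment or scale, and has the normal quantile in place of the subgaussian one. Section 6 shows that its information is asymptotically at least theirs. Under shape restrictions, Compton and Valiant (2025) and Wang and Gao (2026) attain the best rate at each distribution, up to logarithmic and constant factors respectively. We know of no earlier determination of the critical radius or of the coverage (1.2).

Section 2 proves the negative half of (1.2). Section 3 turns a lower bound on information into an estimating function, and Section 4 uses two such functions to prove the positive half. Section 5 treats the Hodges–Lehmann interval, and Section 6 discusses the results. Technical proofs are in the Appendix.

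*Some notation.* Distributions are identified with their distribution functions, and $|\cdot|$ applied to a function is the supremum norm. Put

$$G^t(x)=G(x+t),\qquad K_dG=\frac1d\int_{-d/2}^{d/2}G^t\,dt,\qquad Q_G(d)=|G^d-G|.$$

Thus $K_d$ is convolution with a uniform law, and $Q_G$ is the concentration function, which is nondecreasing and subadditive on $[0,\infty)$. Total variation of a function is written $V(\cdot)$, and $C$ denotes an absolute constant. We use freely that $I$ is convex, translation invariant and norm lower semicontinuous [Donoho (1988), Section 5]. We also use the elementary inequalities

$$|K_dG-G|\le\tfrac12Q_G(d),\qquad 2\sup g\le\int|g'|\le I(G)^{1/2}.\tag{1.3}$$

## 2. Nonexistence of valid centers at small radii

A distribution on the integers can be symmetric about any multiple of $\frac12$. If its atoms have mass of order $n^{-1/2}$, a sample cannot decide between neighboring centers. Yet an empirical atom of mass above $2\varepsilon_n$ makes $I(F_n;\varepsilon_n)$ infinite. Ambiguity between teeth also drives the sawtooth example of Gupta, Lee, Price and Valiant (2022). Here we use half-integer centers and a Laplace profile to obtain the exact constant.

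**THEOREM 2.1.** *Let $z>0$, $\varepsilon_n\to0$ and $\sqrt n\,\varepsilon_n\to c\in[0,\infty]$. Every sequence of estimators satisfies*

$$\limsup_n\Gamma_n(T_n)\le2\Phi(z\wedge c)-1.$$

*This remains true if $\mathbf F$ is restricted to $C^\infty$ densities with finite Fisher information.*

PROOF. First let $F=N(\theta,1)$. By semicontinuity,

$$I(F_n;\varepsilon_n)\ge I(F;\varepsilon_n+|F_n-F|)\to1$$

in probability, uniformly in $\theta$. Minimaxity of the sample mean gives the bound $2\Phi(z)-1$.

Now suppose that $c<\infty$. Fix $b>c$ and put $p=2b/\sqrt n$. For $\theta\in\frac12\mathbf Z$, let $Y$ have density $p\exp(-2p|y-\theta|)$. Round $Y$ to the nearest integer and add $\tau W$, where $W$ is independent and symmetric about 0, with a $C^\infty$ density of finite information supported in $[-\frac12,\frac12]$. The resulting law is smooth, has finite information and is symmetric about $\theta$.

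An interval of length $\tau$ around an integer nearest $\theta$ has empirical mass at least $p(1-o_P(1))$. So, with probability tending to 1, every $G$ within $\varepsilon_n$ of $F_n$ gives this interval mass at least $(b-c)/\sqrt n$. By (1.3),

$$\{nI(F_n;\varepsilon_n)\}^{1/2}\ge2(b-c)/\tau.$$

Fix $\tau<(b-c)/(2z)$. Then (1.1) contains at most one point of $\frac12\mathbf Z$. Its coverage is therefore at most $o(1)$ plus the probability of identifying $\theta$ exactly.

Give the statistician the unrounded $Y$'s, and let $\theta=j/2$ with $j$ uniform on $\{1,\ldots,k\}$. The variables $2pY_i$ are standard Laplace with location $2bj/\sqrt n$. That family is locally asymptotically normal with information 1. Hence the $k$ likelihood ratios converge jointly in law to those of $N(2bj,1)$. They are uniformly integrable, since they and their limits have mean 1. The Bayes probability of identification consequently tends to

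$$\frac1k\int\max_{j\le k}\phi(x-2bj)\,dx=\frac1k+\frac{k-1}k\{2\Phi(b)-1\}.$$

Let $k\to\infty$ and $b\downarrow c$. □

## 3. Construction of estimating functions

At the critical radius, the sampling error $|F_n-F|$ is as large as $\varepsilon_n$, so the triangle inequality cannot give a sharp constant. However, most of the sampling error is a smooth function of $F$, and perturbations of this kind hardly change Fisher information.

### 3.1. *Warped neighborhoods*

Fix $\lambda\in(0,1)$. Let $B(G,r)$ be the set of distributions $H$ with $|H-G|\le\lambda$ for which some $w\in C^2[0,1]$ satisfies

$$w(0)=w(1)=0,\qquad|w''|\le r/\lambda,\qquad|H-G-w\circ G|\le r.\tag{3.1}$$

Put $\eta=r/\lambda$. Rolle's theorem gives $|w'|\le\eta$, and so

$$|w\circ G_1-w\circ G_2|\le r\quad\text{whenever }|G_1-G_2|\le\lambda.\tag{3.2}$$

**LEMMA 3.1** (Elementary rules). *Let $r\le\lambda$ and $H\in B(G,r)$.*

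(a) *The set $B(G,r)$ is convex and contains the Kolmogorov ball of radius $r$ about $G$. Membership is preserved by a common translation or reflection of $G$ and $H$.*

(b) *We have $G\in B(H,2r)$. If $H_1\in B(H,r)$ and $|H_1-G|\le\lambda$, then $H_1\in B(G,3r)$.*

(c) *If $Q_G(d)\le\lambda$, then $K_dH\in B(K_dG,2r)$.*

PROOF. Part (a) is immediate; under reflection $w(u)$ becomes $-w(1-u)$. For (b), use $-w$ and the sum of the two functions $w$, respectively, and apply (3.2). For (c), average (3.1) over translates and apply (3.2) to $G^t$ and $K_dG$. □

**LEMMA 3.2** (Behavior of information). *If $H\in B(G,r)$, $\eta\le\frac12$ and $0\le\varepsilon\le\lambda$, then*

$$I(G;\varepsilon+3r)\le(1+2\eta)^2I(H;\varepsilon).$$

PROOF. Let $H_1$ have density $h$ and finite information, with $|H_1-H|\le\varepsilon$. Then $G_1=H_1-w\circ H_1$ is a distribution, and

$$|G_1-G|\le\varepsilon+r+\eta|H_1-G|\le\varepsilon+3r.$$

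Its density $g=(1-w'(H_1))h$ satisfies

$$\frac{g'}{\sqrt g}=(1-w'(H_1))^{1/2}\frac{h'}{\sqrt h}-\frac{w''(H_1)\,h^{3/2}}{(1-w'(H_1))^{1/2}}.$$

By (1.3), $\int h^3\le I(H_1)/4$. Minkowski's inequality gives $I(G_1)^{1/2}\le(1+2\eta)I(H_1)^{1/2}$. □

**LEMMA 3.3** (Sampling error). *Let $\lambda=n^{-0.4}$ and $n^{0.99}\le k\le n$. With probability tending to 1, uniformly over all distributions $F$,*

$$|F_k-F|\le\tfrac12n^{-0.49}\qquad\text{and}\qquad F_k\in B(F,\tfrac16n^{-0.58}).$$

The proof is in the Appendix. The point is that the second radius is $o(n^{-1/2})$, even for a negligible fraction of the sample.

### 3.2. *One function for a whole neighborhood*

Huber (1964) showed that least information over a convex set yields an estimating function that works throughout the set. We need a version that also controls the size of the function, and its variance under discrete distributions.

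**PROPOSITION 3.4.** *Let $G$ be symmetric about 0 and let $\eta\le1/18$. There is an odd Lipschitz function $\psi_G$ such that*

$$|\psi_G|\le r^{-1/2},\qquad\int\psi_G^2\,dH\le1\quad\text{for all }H\in B(G,r),\tag{3.3}$$

*and, for all absolutely continuous $H\in B(G,r)$,*

$$\int\psi_G'\,dH\ge(1-3\eta)\,I(G;21r)^{1/2}.\tag{3.4}$$

PROOF. Let $\mathbf B$ be the set of continuous members of $B(G,r)$, and put $J=(1+2\eta)^{-2}I(G;21r)$. If $\mathbf B$ is empty or $J=0$, take $\psi_G=0$. Otherwise Lemma 3.2 gives $J\le I(H;18r)$ for $H\in\mathbf B$. In particular $J<\infty$, because a continuous distribution is a norm limit of its Gaussian convolutions.

Apply Lemmas A.1 and A.2 of the Appendix with $\delta=9r$. They provide an odd Lipschitz $\psi$ and a number $V>0$ such that

$$\psi^2\le V,\qquad V(\psi^2)\le4V,\qquad\int(2\psi'-\psi^2)\,dH\ge J+9rV$$

for all absolutely continuous $H\in\mathbf B$. Put

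$$\sigma^2=rV+\sup_{H\in B(G,r)}\int\psi^2\,dH.$$

Then $\psi_G=\psi/\sigma$ satisfies (3.3).

For $w$ as in (3.1), the measure $d(G+w\circ G)$ lies between $(1-\eta)\,dG$ and $(1+\eta)\,dG$. Integration by parts therefore gives, for each $H\in B(G,r)$,

$$(1-\eta)\int\psi^2dG-4rV\le\int\psi^2dH\le(1+\eta)\int\psi^2dG+4rV.$$

Hence $\int\psi^2dH+9rV\ge\sigma^2(1-\eta)/(1+\eta)$. For absolutely continuous $H\in B(G,r)$ it follows that

$$2\int\psi'\,dH\ge J+\frac{1-\eta}{1+\eta}\,\sigma^2\ge2(1-\eta)\sigma\sqrt J.$$

This implies (3.4). □

## 4. Construction of the center

**THEOREM 4.1.** *Let $\varepsilon_n\to0$, $\sqrt n\,\varepsilon_n\to c\le\infty$ and $z\wedge c\ge1.2$. There are estimators with $\Gamma_n(T_n)\to2\Phi(z\wedge c)-1$.*

The number 1.2 enters through one inequality. The function $s\phi(s)/\Phi(-s)$ increases on $s>0$ and equals 2 at $z_0=1.19\ldots$. So $s^2\Phi(-s)$ decreases beyond $z_0$. For $z\ge z_0$ and $0<y<1$ this gives

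$$\Phi(-z/y)+\Phi\big(-z/\sqrt{1-y}\big)\le(y^2+1-y)\Phi(-z)\le\Phi(-z).\tag{4.1}$$

**PROPOSITION 4.2.** *Let $\sqrt n\,\varepsilon_n\to c$ and $z_0\le z<c$. There is a random set $A^*$ with the following properties, uniformly over $\mathbf F$. It contains $\theta(F)$ with probability at least $2\Phi(z)-1-o(1)$. With probability tending to 1, its diameter $D$ satisfies*

$$D\le(2z+o(1))\{nI(F_n;\varepsilon_n)\}^{-1/2}.\tag{4.2}$$

To deduce the theorem, apply the proposition with $z'\in[z_0,z\wedge c)$ in place of $z$. Let $T_n$ be the midpoint of the convex hull of $A^*$, or 0 if $A^*$ is empty. Then $\liminf\Gamma_n(T_n)\ge2\Phi(z')-1$. Let $z'$ increase to $z\wedge c$ slowly enough, and use Theorem 2.1.

The rest of this section proves the proposition. A small part of the sample selects candidate centers. Two separated candidates force the distribution to be nearly periodic. In that case we use one test to choose among clusters of candidates and another to locate the center within a cluster. The first test uses up some of the error probability, and convexity of $I$ shows that the envelope has already allowed for this.

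### 4.1. *Candidate centers*

Take

$$r_0=n^{-0.58},\quad r_1=n^{-0.55},\quad r_2=n^{-0.52},\quad r=n^{-0.51},\quad\kappa=n^{-0.49},\quad\lambda=n^{-0.4}.$$

Note that $r_2=r_0\kappa/r_1$ and $r=o(n^{-1/2})$. Throughout, $n$ is large, and order symbols are nonrandom and uniform in $F$.

Write $H\sim_sG$ if $|H-G|\le C\kappa$ and $H\in B(G,Cs)$. By Lemma 3.1, this relation is symmetric and transitive at the cost of increasing $C$. We use these rules a bounded number of times. Thus $H\sim_{r_2}G$ always implies both $H\in B(G,r)$ and $G\in B(H,r)$.

Let $S$ be the empirical distribution of the first $m=\lceil n^{0.99}\rceil$ observations, and $R$ that of the remaining $N=n-m$. By Lemma 3.3, with probability tending to 1 both belong to $B(F,r_0/6)$ and lie within $\kappa/2$ of $F$. Call this the good event. On it,

$$S\sim_{r_0}F\sim_{r_0}R\sim_{r_0}F_n.$$

Let $G_a$ be the average of $S$ and its reflection about $a$. The set of candidates is

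$$A=\{a:G_a\in B(S,r_0),\ |G_a-S|\le\kappa\}.$$

It is bounded. By Lemma 3.1(a) and (b), it contains $\theta$ whenever $S$ satisfies its part of the good event. If $A$ is empty, let $A^*$ be empty.

For $a\in A$, reflecting the relation $S\sim_{r_0}G_a$ shows that $S$ is related by $\sim_{r_0}$ to its own reflection about $a$. Two reflections compose to a translation, so

$$S^{2(b-a)}\sim_{r_0}S\qquad(a,b\in A).\tag{4.3}$$

Write $Q=Q_S$. In particular, $Q(2|a-b|)=O(\kappa)$ for all candidates $a,b$.

### 4.2. *An approximate period*

Call candidates $a,b$ *close* if $Q(2|a-b|)\le r_1$. In this subsection, suppose that some pair is not close.

The infimum $d_0$ of $2|a-b|$ over such pairs is positive. Indeed, suppose that $t=2|a-b|>0$ is smaller than every gap between atoms of $S$. Then $Q(t)$ is the mass of the largest atom, and $S^t$ is continuous at that atom. Relation (4.3) forces $Q(t)=O(r_0)$, so the pair is close.

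Choose a pair $a_0<b_0$ that is not close, with $d=2(b_0-a_0)\le(1+1/n)d_0$. Put

$$p=Q(d)>r_1,\qquad\bar S=K_dS.$$

**LEMMA 4.3.** *If $|t|\le|a-b|$ for some $a,b\in A$, then*

$$\bar S^t\sim_{r_2}\bar S\qquad\text{and}\qquad|\bar S^t-\bar S|=\frac{|t|}d\{p+O(r_0)\}.$$

PROOF. By (4.3) there is a function $w$, vanishing at 0 and 1, with $|w''|\le Cr_0/\lambda$ and $|S^d-S-w\circ S|\le Cr_0$. We have

$$\bar S^t-\bar S=\frac1d\int_0^t(S^{u+d/2}-S^{u-d/2})\,du.$$

Every translate appearing here is within $Q(|t|)+Q(d)=O(\kappa)$ of $\bar S$. By (3.2), the integrand is $w\circ\bar S+O(r_0)$. Therefore

$$|\bar S^t-\bar S-(t/d)\,w\circ\bar S|\le Cr_0|t|/d.\tag{4.4}$$

Since $|w\circ\bar S|=p+O(r_0)$, the second assertion follows. Also $|\bar S^t-\bar S|\le Q(|t|)=O(\kappa)$, so the second assertion gives $|t|/d=O(\kappa/r_1)$. Now (4.4), with $(t/d)w$ in the role of $w$, gives the first. □

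Suppose further that $p>4r_1$. Then closeness is an equivalence relation. For if $a$ and $b$ are both close to a third candidate, subadditivity gives $Q(2|a-b|)\le2r_1$. Were they not close, we would have $d\le4|a-b|$ and hence $p\le4r_1$.

Call the equivalence classes *clusters*. For $a,b\in A$,

$$|a-b|\ge\frac d{2(1+1/n)}\ \text{ between clusters},\qquad|a-b|\le\frac{r_1}p\,d\ \text{ within a cluster}.\tag{4.5}$$

The first inequality comes from the choice of $d$. The second follows from $p\le\lceil d/(2|a-b|)\rceil r_1$. When all candidates are close, we regard $A$ as a single cluster.

### 4.3. *A coarse test and a fine test*

Suppose that $G$ is symmetric about 0, that $u<v$, and that $H^t\sim_{r_2}G$ for $u\le t\le v$. The average of $H^t$ over $[u,v]$ is absolutely continuous. It belongs to $B(G,r)$, by convexity and because its Riemann sums converge in norm. Thus (3.4) gives

$$\int\psi_G\,dH^u-\int\psi_G\,dH^v\ge(1-3\eta)(v-u)I(G;21r)^{1/2}.\tag{4.6}$$

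Put

$$J_1=I(\bar S;24r),\qquad J_2=I(S;24r).$$

When $d$ is defined, let $G=(K_dG_{a_0})^{a_0}$, which is symmetric about 0. The *coarse statistic* is

$$\Lambda_1(u)=\int\psi_G\,d(K_dR)^u.$$

On the good event, for $u$ in the convex hull of $A$, Lemmas 3.1(c) and 4.3 give

$$(K_dF)^u\sim_{r_0}(K_dR)^u\sim_{r_0}\bar S^u\sim_{r_2}\bar S^{a_0}\sim_{r_0}G.$$

When clusters are defined, choose a representative of each. For $u$ in the cluster represented by $a$, let $G=(G_a)^a$. The *fine statistic* is

$$\Lambda_2(u)=\int\psi_G\,dR^u.$$

Throughout the convex hull of this cluster, $|S^u-S^a|\le r_1$. So, on the good event,

$$F^u\sim_{r_0}R^u\sim_{r_0}S^u\sim_{r_1}S^a\sim_{r_0}G.$$

In both constructions Lemma 3.2 gives $J_i\le(1+2\eta)^2I(G;21r)$. By (4.6), on the good event,

$$\Lambda_i(u)-\Lambda_i(v)\ge(1-o(1))(v-u)\sqrt{J_i}.\tag{4.7}$$

This holds for all candidates $u<v$ when $i=1$, and for candidates $u<v$ in one cluster when $i=2$.

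Next condition on a value of $S$ satisfying its part of the good event. Each $\Lambda_i(\theta)$ is then an average of $N$ independent, identically distributed variables, symmetric about 0 and bounded by $r^{-1/2}$. The relations between $F$ and $G$ above do not involve $R$. So their variance $v$ is at most 1, by (3.3) and, for $i=1$, Jensen's inequality. Use Chebyshev's inequality if $v\le(Nr)^{-1/3}$ and the Berry–Esseen inequality otherwise. We obtain

$$P_F\{\sqrt N|\Lambda_i(\theta)|>s\mid S\}\le2\Phi(-s)+C(Nr)^{-1/3},\qquad s\ge1.\tag{4.8}$$

### 4.4. *Dividing the error probability*

Fix $c'\in(z,c)$. Put $\varepsilon=c'/\sqrt n$ and $\hat I=I(F_n;\varepsilon_n)$. Since $\varepsilon+27r\le\varepsilon_n$, Lemma 3.2 gives, on the good event,

$$\hat I\le(1+o(1))I(S;\varepsilon+24r)\le(1+o(1))J_2.\tag{4.9}$$

When $d$ is defined and $0<y\le1\wedge(2\varepsilon/p)$, inequality (1.3) puts $y\bar S+(1-y)S$ within $\varepsilon$ of $S$. Convexity then gives

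$$\hat I\le(1+o(1))\{yJ_1+(1-y)J_2\},\tag{4.10}$$

the last term being omitted if $y=1$. There are three cases, and $S$ determines which one occurs.

*Case 1: all candidates are close.* Let $A^*=\{u\in A:\sqrt N|\Lambda_2(u)|\le z\}$. Coverage follows from (4.8), and (4.2) follows from (4.7) and (4.9).

*Case 2: $d$ is defined and $p\le2\varepsilon$.* Let $A^*=\{u\in A:\sqrt N|\Lambda_1(u)|\le z\}$. Argue in the same way, using (4.10) with $y=1$.

*Case 3: $d$ is defined and $p>2\varepsilon$.* Here clusters are defined and $r=o(p)$. Lemma 4.3 with $t=d/2$ gives $Q_{\bar S}(d/2)=p/2+O(r_0)$. So any density whose distribution is within $24r$ of $\bar S$ has supremum at least $(p-O(r))/d$. By (1.3),

$$\sqrt{J_1}\ge(1-o(1))\,2p/d.$$

Also $J_1<\infty$, since $\bar S$ is continuous. Consequently

$$y:=\min\left\{\frac{2\varepsilon}p,\frac{4\varepsilon}{d\sqrt{J_1}}\right\}=(1+o(1))\frac{4\varepsilon}{d\sqrt{J_1}},\qquad0<y<1.\tag{4.11}$$

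Define

$$A^*=\left\{u\in A:\ \sqrt N|\Lambda_1(u)|\le\frac zy,\quad\sqrt N|\Lambda_2(u)|\le\frac z{\sqrt{1-y}}\right\}.$$

Coverage follows from (4.8) and (4.1).

To prove (4.2), work on the good event and assume $D>0$. By (4.7) and (4.11), the coarse test ensures

$$D\le(1+o(1))\frac{2z}{y\sqrt{nJ_1}}=(1+o(1))\,\frac z{c'}\cdot\frac d2.$$

Because $z<c'$, (4.5) shows that $A^*$ lies in one cluster. This is the step that determines the critical radius. It follows from (4.5) that $D\le\gamma d$, where $\gamma=r_1/(2\varepsilon)\to0$. It also follows from (4.7), now for the fine test, that

$$nD^2(1-y)J_2\le4z^2+o(1).\tag{4.12}$$

If $y\le\gamma$, then (4.9) and (4.12) give (4.2). If $y>\gamma$, then (4.11) gives

$$nD^2yJ_1\le n\gamma^2d^2\,\frac{16\varepsilon^2}{yd^2}\le16c'^2\gamma\to0.$$

Adding this to (4.12) and using (4.10) again gives (4.2). This proves Proposition 4.2 and Theorem 4.1. □

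*Remark on measurability.* Membership in $A$ depends only on the ordering of the first $m$ observations and their reflections. So $A$ is a finite union of intervals, possibly degenerate, and the choices of points in it can follow fixed rules. The functions $\psi_G$ can be drawn from a countable list. If $G$ is within $r/10$ of a continuous distribution, replace it by the first member within $r/9$ of it in a fixed dense sequence of continuous laws symmetric about 0. All memberships in the sets $B(\cdot,r)$ persist, since $r_2=o(r)$. Otherwise no continuous $H$ satisfies $H\sim_{r_2}G$, so (4.6) is vacuous and $\psi_G=0$ serves.

## 5. The Hodges–Lehmann interval

Donoho's Section 6.2 contains a second proposal. Let $\hat\theta_n$ be a median of the $n^2$ averages $(X_i+X_j)/2$ [Hodges and Lehmann (1963)]. Let $L(G)=\int g^2$, with $L(G)=\infty$ if $G$ has no density. This functional is also norm lower semicontinuous. With $L(F;\varepsilon)$ its lower envelope, the interval is

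$$\hat\theta_n\pm\frac z{\sqrt{12n}\,L(F_n;\varepsilon_n)}.\tag{5.1}$$

Here the center is prescribed, and the critical radius is much larger.

**THEOREM 5.1.** *Let $z>0$, $\varepsilon_n\to0$ and $n^{1/4}\varepsilon_n\to b\in[0,\infty]$. The infimum over $\mathbf F$ of the coverage of (5.1) converges to*

$$2\Phi\left(\min\{z/2,\ \sqrt{12}\,b^2\}\right)-1.$$

PROOF. Take $\theta=0$. For independent $X,X'$ with law $F$, put

$$q(s)=P\{|X-X'|\le s\}=P\{|X+X'|\le s\}.$$

We first show that, uniformly in $F$ and $s\ge0$,

$$P_F\{|\hat\theta_n|\le s/2\}=2\Phi\left(\tfrac12\sqrt{3n}\,q(s)\right)-1+o(1).\tag{5.2}$$

Hoeffding's decomposition gives, uniformly,

$$n^{-2}\#\{(i,j):X_i+X_j\le s\}=\frac{1+q(s)}2+\frac2n\sum_i\{F(s-X_i)-EF(s-X)\}+O_P(n^{-1}).$$

It suffices to consider sequences along which $\sqrt n\,q(s)$ has a limit. If the limit is infinite, use Chebyshev's inequality. If it is finite, write $X=F^{-1}(U)$ with $U$ uniform. Then $0\le F(X+s)-U\le q(s)^{1/2}\to0$, so the variance of $F(s-X)$ tends to $1/12$. The central limit theorem gives the limit of $P\{\hat\theta_n>s/2\}$. The other tail is the same, and (5.2) follows.

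Next, for every $s>0$,

$$q(s)\ge\min\{sL(F;\varepsilon),\ 4\varepsilon^2\}.\tag{5.3}$$

Indeed, if $Q_F(s)>2\varepsilon$, then $q(s)\ge Q_F(s)^2>4\varepsilon^2$. Otherwise $K_sF$ is within $\varepsilon$ of $F$, and

$$sL(F;\varepsilon)\le sL(K_sF)=E(1-|X-X'|/s)_+\le q(s).$$

Suppose that $b>0$, and put $\varepsilon=\varepsilon_n-n^{-1/3}$. With probability tending to 1, uniformly in $F$, we have $L(F_n;\varepsilon_n)\le L(F;\varepsilon)$. Apply (5.2) and (5.3) with $s=2z/\{\sqrt{12n}\,L(F;\varepsilon)\}$. If this $s$ is 0, use (5.3) and right continuity to get $q(0)\ge4\varepsilon^2$. This proves that the stated limit is a lower bound. For $b=0$ there is nothing to prove.

Two examples give the upper bound. First fix $z'>z$, and round a standard normal variable to the nearest multiple of $h=2z'/\{\sqrt{12n}\,L(\Phi)\}$. By semicontinuity, the length of (5.1) is at most $(z/z'+o_P(1))h$. For $s<h$ we have $q(s)=q(0)=(1+o(1))hL(\Phi)$. By (5.2), the coverage is at most $2\Phi(z'/2)-1+o(1)$.

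Second, if $b<\infty$, fix $b'>b$ and mix the standard normal law with an atom of mass $2b'n^{-1/4}$ at 0. With probability tending to 1 the empirical atom exceeds $2\varepsilon_n$, and (5.1) is a single point. Since $q(0)=4b'^2/\sqrt n$, the coverage tends to $2\Phi(\sqrt{12}\,b'^2)-1$. Let $z'\downarrow z$ and $b'\downarrow b$. □

So no vanishing radius makes (5.1) uniformly valid. When $n^{1/4}\varepsilon_n\to\infty$, doubling its length restores the nominal level in the limit, and no smaller factor does.

## 6. Discussion

### 6.1. *The length of the interval*

Let $\varepsilon_n\to0$ and $c>0$. Lemmas 3.1–3.3 show that, with probability tending to 1 uniformly in $F$,

$$I(F_n;\varepsilon_n)\le(1+o(1))I(F).$$

Together with semicontinuity, this gives $I(F_n;\varepsilon_n)\to I(F)$ in probability at each $F$. So the interval of Theorem 4.1 has the efficient length at every fixed distribution of finite information. Moreover, the failure when $0<c<z$ does not come from overestimating $I(F)$. The information is present, but no estimator can use it.

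The envelope also retains at least as much information as the smoothing used by Gupta, Lee and Price (2023).

**PROPOSITION 6.1.** *Let $\varepsilon_n=O(n^{-1/2})$. Uniformly over distributions of variance $\sigma^2\in(0,\infty)$ and bandwidths $\sigma n^{-1/9}\le h\le\sigma$, with probability tending to 1,*

$$I(F_n;\varepsilon_n)\ge(1-o(1))\,I(F*N(0,h^2)).$$

The proof is in the Appendix. At a fixed error probability $\alpha$, their margin of error is $(1+o(1))\{2\log(2/\alpha)/(nI(F*N(0,h^2)))\}^{1/2}$, with $h$ in this range. At the 95% level, ours is therefore asymptotically at most 0.73 times theirs. Their theorem also covers $\alpha\to0$, which we have not treated.

### 6.2. *What is not settled*

For $z\wedge c<1.2$ we have proved only the upper bound in (1.2). The estimator of Section 4 is an existence construction, and its remainder terms decrease too slowly to recommend it in practice. Finally, (1.2) concerns intervals whose length is set by the Kolmogorov envelope. At irregular densities such as the uniform, the methods of Compton and Valiant (2025) and Wang and Gao (2026) can be more accurate than that length indicates.

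## APPENDIX

**Proofs.**

**LEMMA A.1.** *Let $\mathbf B$ be a nonempty convex set of continuous distributions, invariant under reflection about 0. Suppose that $\delta>0$, $0<J<\infty$ and $I(H;2\delta)\ge J$ on $\mathbf B$. Then there is an even, nonconstant function $\xi$ of bounded variation such that*

$$\int\xi\,dH\le I(H)\ \text{ for all }H,\qquad\int\xi\,dH\ge J+\delta V(\xi)\ \text{ for }H\in\mathbf B.$$

PROOF. Work in the affine space of continuous functions with limits 0 at $-\infty$ and 1 at $+\infty$. Let $O$ be the set of its points at distance less than $2\delta$ from $\mathbf B$. The open convex set $O\times(-\infty,J)$ is disjoint from the convex set of pairs $(H,s)$ with $H$ a distribution and $I(H)\le s$.

By the separation theorem, there are a continuous affine functional $\ell$ and a number $\beta\ge0$ such that $\ell(H)>\beta s$ on the first set and $\ell(H)\le\beta s$ on the second. By the Riesz theorem and integration by parts, $\ell(H)=\int\xi\,dH$ on continuous distributions, where $V(\xi)$ is the norm of the linear part of $\ell$. Thus

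$$\ell(H)\ge\beta J+2\delta V(\xi),\qquad H\in\mathbf B.$$

If $\beta>0$, divide by $\beta$. If $\beta=0$, then $V(\xi)>0$ and $\ell\le0$ wherever $I$ is finite; rescale so that $\delta V(\xi)=J$. In either case both inequalities hold. They persist when $\xi$ is replaced by its even part. Since $\inf I=0<J$, the function cannot be constant. □

The next lemma begins with the classical passage from a nonnegative quadratic form to a solution of a Riccati equation. What we need in addition is the bound on variation.

**LEMMA A.2.** *Let $\xi$ be as in Lemma A.1 and put $V=V(\xi)$. There is an odd Lipschitz function $\psi$ with*

$$2\psi'-\psi^2=\xi\ \text{ a.e.},\qquad\psi^2\le V,\qquad V(\psi^2)\le4V.$$

PROOF. Applying the first inequality of Lemma A.1 to densities proportional to $v^2$ gives

$$4\int(v')^2-\int\xi v^2\ge0\tag{A.1}$$

for every Lipschitz $v$ of compact support. Let $u$ solve $4u''+\xi u=0$, with $u(0)=1$ and $u'(0)=0$. It is even.

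Suppose that $u(b)=0$ for some $b>0$. Then $v=u1_{[-b,b]}$ gives equality in (A.1). As a minimizer, $v$ solves the differential equation weakly on the whole line, so it is continuously differentiable. This forces $u'(b)=u(b)=0$ and hence $u\equiv0$, a contradiction. Thus $u>0$. The function $\psi=-2u'/u$ is odd and locally Lipschitz, and it solves $2\psi'-\psi^2=\xi$.

Since $\sup\xi>0$, we have $\xi\ge-V$, and so $2\psi'\ge\psi^2-V$. If $\psi$ ever exceeded $\sqrt V$, it would reach infinity at a finite point. By oddness, $\psi^2\le V$. It follows that $\psi'$ is bounded.

A Lipschitz function maps null sets, and the set where its derivative vanishes, to null sets. So for almost every $y\in(0,V)$, we have $2\psi'=\xi+y\ne0$ at every solution of $\psi^2=y$. These solutions are isolated. At consecutive solutions of $\psi=\sqrt y$, the derivative has opposite signs, and therefore so does $\xi+y$. The same holds for $\psi=-\sqrt y$. Let $\nu(y)$ count the sign changes of $\xi+y$. Banach's indicatrix formula, applied to $\psi^2$ and to $\xi$ with its jumps filled in, gives

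$$V(\psi^2)=\int_0^V\#\{\psi^2=y\}\,dy\le2\int_0^V\{1+\nu(y)\}\,dy\le4V.\qquad\square$$

PROOF OF LEMMA 3.3. The first assertion follows from the Dvoretzky–Kiefer–Wolfowitz inequality. For the second, write $F_k-F=\Delta\circ F$, where $\Delta$ is a uniform empirical distribution function minus the identity. Extend $\Delta$ to an odd function of period 2.

Put $\mu=\sqrt\lambda=n^{-0.2}$, and let $\omega$ be the largest absolute increment of $\Delta$ over distances at most $\mu$. Apply Bernstein's inequality to intervals with endpoints on a grid of mesh $1/n$, and use monotonicity between grid points. With probability tending to 1,

$$\omega\le C(\mu\log n/k)^{1/2}=o(n^{-0.58}).$$

[Sharper results are in Stute (1982).] Let $w$ be the convolution of $\Delta$ with a fixed smooth even probability kernel, scaled to have support $[-\mu,\mu]$. Then $w(0)=w(1)=0$, $|w-\Delta|\le\omega$ and $|w''|\le C\omega/\mu^2=C\omega/\lambda$. This gives (3.1). □

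PROOF OF PROPOSITION 6.1. Take $F$ to have mean 0 and variance 1, and put $\varepsilon=n^{-1/2}\log n$. With probability tending to 1, $I(F_n;\varepsilon_n)\ge I(F;\varepsilon)$.

Let $Z$ be standard normal and independent of $X\sim G$. The location score of $X+hZ$ is $E(Z\mid X+hZ)/h$. Since convolution decreases information, every bounded $\chi$ satisfies

$$h^2I(G)\ge\int k\,dG,\qquad k(x)=E\{2Z\chi(x+hZ)-\chi(x+hZ)^2\}.$$

Let $\chi$ be this conditional expectation under $F$, truncated at $\pm\log n$, and write $I_h=I(F*N(0,h^2))$. Jensen's inequality gives

$$\int k\,dF\ge h^2I_h-E(|Z|-\log n)_+^2\ge h^2I_h-C/n.$$

We have $|k|\le C\log^2n$ and, on differentiating the normal density, $|k'|\le Ch^{-1}\log^2n$. Suppose that $|G-F|\le\varepsilon$. Integration by parts on $[-M,M]$ and Chebyshev's inequality outside it give

$$\left|\int k\,d(G-F)\right|\le C(\varepsilon M/h+\varepsilon+M^{-2})\log^2n.$$

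Take $M=(h/\varepsilon)^{1/3}$. Since $h\ge n^{-1/9}$, we obtain $I(F;\varepsilon)\ge I_h-Cn^{-1/27}\log^3n$. Finally, the information inequality gives $I_h\ge(1+h^2)^{-1}\ge\frac12$. □
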